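# When Does Doob's Theorem Hold for the Discriminative Posterior?

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the discriminative posterior of a model family $p(c,x,\theta)$ that is correct in the strongest sense: the true parameter is drawn from the prior. The standard posterior is then consistent by Doob's theorem. We determine the margins $p(x,\theta)$ for which the discriminative posterior has the same guarantee, whatever the conditional model is.

For continuous covariates the guarantee holds if and only if the prior is concentrated on countably many distributions of $x$. An unknown Gaussian mean therefore already permits both the posterior and its predictions to be inconsistent, with prior probability arbitrarily close to one. For discrete covariates it holds if and only if the distribution of $x$ almost surely has finite Kullback–Leibler divergence from its prior mean. For covariates of any kind, this second condition also characterizes consistency of the predictions on average over time, and consistency of the posterior when the likelihood is raised to a power below one.

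## 1 Introduction

We ask whether a modeler who fully believes a family $p(c,x,\theta)$, prior included, can safely leave out the likelihood of $x$ when learning to predict the class $c$. Leaving it out gives the *discriminative posterior* of Salojärvi, Puolamäki, Savia and Kaski [1].

The textbook justification for this omission is that the parameters of the margin and of the conditional are independent a priori [2]. Salojärvi et al. observe that generative families usually lack this independence, and they argue from axioms that it is not needed. They state that the resulting predictions are consistent, and that the discriminative and standard posteriors agree in the limit when the family is correct. Parts of their argument assume finitely many possible observations, and well-behaved infinite spaces are treated by discretization.

For the standard posterior, belief in the family is sufficient. Doob's theorem gives consistency at almost every parameter without regularity assumptions [3, 4], and it applies to regression with any one fixed covariate distribution (see, for example, [5]). Its exceptional null set, however, depends on that distribution. In a generative family the true parameter selects the covariate distribution, so it could lie in its own exceptional set.

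Other consistency theorems do not settle the matter. Those in the tradition of Schwartz [6] assume positive prior mass on Kullback–Leibler neighborhoods of the truth. This gives consistency of the predictions on average over time [7, 8], and of posteriors with a likelihood exponent below one [9, 10]. The assumption can fail at every parameter, however, and it does not give consistency of the posterior at exponent one. The theory of generalized posteriors in [11] uses regularity conditions. The classical counterexamples either occur on prior null sets [12, 13, 14] or use an incorrect family [15]. Bariletto and Walker [16] point out that the example of [14] fails at exactly one member of its family.

We give necessary and sufficient conditions on the margin. To our knowledge the question has not been considered before. The positive results need no support or smoothness assumptions, and the failures occur at parameters that the prior regards as typical.

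Section 2 fixes the definitions. Section 3 treats continuous covariates, and Section 4 treats discrete covariates and two weaker guarantees. Section 5 gives examples. Complete proofs are in the Appendix.

## 2 Aims and Definitions

The first claim below is the starting point. The second is its converse, made precise in Theorem 3.1.

**Claim (Well-known).** If the distribution of $x$ is fixed, Bayesian regression is consistent with prior probability one.

**Claim (New).** For continuous covariates, this guarantee extends to countably many distributions of $x$ and to no other margin.

### 2.1 Setup

All spaces are standard Borel, and all densities are jointly measurable. A *margin family* is a prior for a parameter $\alpha$, together with densities $p(x\mid\alpha)$ with respect to a $\sigma$-finite measure. We write $\mu_\alpha$ for the law of $x$ given $\alpha$, and $\bar\mu$ for its prior mean, which has density $p(x)$. The family is *continuous* if the reference measure has no atoms, and *discrete* if $x$ ranges over a countable set.

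A *completion* of the margin family consists of a parameter $\theta=(\alpha,\omega)$, a prior $\pi$ extending that of $\alpha$, and a conditional model $p(c\mid x,\theta)$. There may be finitely or countably many classes. In the latter case we require the prior predictive entropy $H(c)$ to be finite. Every family of joint densities with such a class variable is a completion of its own margin.

The true parameter $\tilde\theta=(\tilde\alpha,\tilde\omega)$ is drawn from $\pi$. Given $\tilde\theta$, the observations in $D_n=((c_i,x_i))_{i\le n}$ are i.i.d. with density $p(x\mid\tilde\alpha)\,p(c\mid x,\tilde\theta)$. Probabilities refer to this joint law. For $A>0$ put

$$
p_d^A(d\theta\mid D_n)\ \propto\ \pi(d\theta)\prod_{i\le n}p(c_i\mid x_i,\theta)^A .
$$

The normalizing constant is almost surely positive, because the joint evidence is. In [1], the first five axioms lead to this form and the sixth selects $A=1$. We write $p_d=p_d^1$ for the discriminative posterior, and

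$$
\hat p_n(c\mid x)=\int p(c\mid x,\theta)\,p_d(d\theta\mid D_n)
$$

for its predictions.

### 2.2 Notions of Consistency

The error of a conditional distribution $q$ is

$$
\operatorname{err}(q)=\int \frac12\sum_c\big|q(c\mid x)-p(c\mid x,\tilde\theta)\big|\,\mu_{\tilde\alpha}(dx),
$$

and $\operatorname{err}(\theta)$ is the error of $p(c\mid x,\theta)$. The conditional divergence used in [1] satisfies $K_{COND}\ge2\operatorname{err}^2$ by Pinsker's inequality, so our negative results hold for it too. We say that

- the *posterior is consistent* if the posterior probability of $\{\operatorname{err}(\theta)>\delta\}$ tends to zero for every $\delta>0$;
- the *predictions are consistent* if $\operatorname{err}(\hat p_n)\to0$;
- the *predictions are consistent on average* if $n^{-1}\sum_{i<n}\operatorname{err}(\hat p_i)\to0$.

Each property implies the next, since the error is convex and bounded.

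### 2.3 Fixed versus Unknown Margins

We use Doob's theorem in the following form [3, 4]: *in a dominated i.i.d. family, for prior-almost every parameter, the standard posterior probability of each total variation neighborhood of the true law tends to one almost surely.* The error of $\theta$ is at most twice the total variation distance between the joint laws. Hence the standard posterior is almost surely consistent in every completion.

For the discriminative posterior two quantities will matter:

$$
m(\alpha)=\pi\{\alpha':\mu_{\alpha'}=\mu_\alpha\},\qquad
\kappa(\alpha)=\mathrm{KL}(\mu_\alpha\,\|\,\bar\mu).
$$

We have $m>0$ almost surely exactly when the prior is concentrated on countably many distributions of $x$.

## 3 Continuous Covariates

**Theorem 3.1.** *For a continuous margin family the following are equivalent.*

*(a) The discriminative posterior is almost surely consistent in every completion.*

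*(b) Its predictions are almost surely consistent in every completion.*

*(c) The prior is concentrated on countably many distributions of $x$.*

*More precisely, in every completion the posterior is almost surely consistent on the event $m(\tilde\alpha)>0$. Suppose that $m(\tilde\alpha)=0$ has positive probability, and let $\varepsilon>0$. Then each of the following occurs in some completion, with probability at least $1-\varepsilon$ given $m(\tilde\alpha)=0$.*

*(i) With two classes, and all class probabilities in $[\frac14,\frac34]$,*

$$
\limsup_n\ p_d\big(\operatorname{err}(\theta)\ge\tfrac15\mid D_n\big)=1 .
$$

*(ii) With four classes, $\limsup_n\operatorname{err}(\hat p_n)\ge\frac12$.*

The constructions also rule out consistency in probability.

**Proof.** For a fixed distribution $\mu$ of $x$, the discriminative posterior is the standard posterior of the family $\mu(dx)\,p(c\mid x,\theta)$. By Doob's theorem it is consistent under that family outside a $\pi$-null set $N_\mu$. Only countably many $\mu$ have positive prior probability, and the union of their sets $N_\mu$ is null. This proves the positive statement, and with it (c) ⇒ (a) ⇒ (b).

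Statement (ii) gives (b) ⇒ (c). Statements (i) and (ii) are proved in Appendices A.1–A.3, and we describe the main step here.

By the isomorphism theorem for atomless measures, we may assume that the margins have Lebesgue densities on $[0,1)$. Let $\pi_0$ be the prior of $\alpha$ conditioned on $m(\alpha)=0$. A *level* consists of

- disjoint cells $E_1,\dots,E_b\subset[0,1)$ and a sample size $n$;
- finitely many features $v_j:[0,1)\to\{\pm1\}$;
- bounded measurable functions $M_1(\alpha),\dots,M_b(\alpha)$ with positive integer values.

Given $\alpha$, the level draws independent indices $j_k$, uniform on $\{1,\dots,M_k(\alpha)\}$. At $x\in E_k$ it generates a label $c\in\{\pm1\}$ with mean $v_{j_k}(x)/2$. Its integrated conditional likelihood, relative to fair coin tossing, is

$$
S=\int\prod_{k}Z_k(\alpha)\,\pi(d\alpha),\qquad
Z_k(\alpha)=\frac1{M_k(\alpha)}\sum_{j\le M_k(\alpha)}\ \prod_{i\le n:\ x_i\in E_k}\Big(1+\tfrac12c_iv_j(x_i)\Big).
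$$

**Proposition 3.2 (A level loses to coin tossing on its own data).** *Let $\delta,\rho\in(0,1)$. There is a level, with cells of total length $\rho$ and with $n$ as large as desired, that has the following property. If $\tilde\alpha\sim\pi_0$, the $x_i$ are drawn from $\mu_{\tilde\alpha}$, and the level generates the labels using $\tilde\alpha$, then $P(S>\delta)\le\delta$.*

The idea is to make $M_k(\alpha)$ just large enough that the labels look like noise on the number of points that $\mu_\alpha$ sends to $E_k$. A wrong $\alpha$ expects too few points in some cell and is rejected. The level thus pays for its uncertainty about the margin, while coin tossing does not. A wrong classifier that imitates coin tossing can then take over the posterior, and a sequence of levels makes this happen infinitely often. □

## 4 Discrete Covariates and Weaker Guarantees

**Claim (New).** One condition, $\kappa<\infty$, governs discrete covariates, consistency on average, and the exponents $A<1$.

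**Theorem 4.1.** *Fix $0<A<1$. For any margin family the following are equivalent.*

*(a) $\kappa(\alpha)<\infty$ almost surely.*

*(b) The predictions of $p_d$ are almost surely consistent on average in every completion.*

*(c) The posterior $p_d^A$ is almost surely consistent in every completion.*

*For a discrete margin family these are also equivalent to:*

*(d) The posterior $p_d$ is almost surely consistent in every completion.*

*More precisely, these consistency statements hold almost surely on the event $\kappa(\tilde\alpha)<\infty$. Suppose that $\kappa(\tilde\alpha)=\infty$ has positive probability, and let $\varepsilon>0$. Then in some completion, with probability at least $1-\varepsilon$ given that event, the average prediction error has upper limit at least $1-\varepsilon$, for every positive exponent.*

Condition (a) holds as soon as some fixed distribution $\lambda$ has $\mathrm{KL}(\mu_\alpha\|\lambda)<\infty$ for almost every $\alpha$. Indeed, on a set $B$ where this divergence is bounded, the mean margin $\bar\mu_B$ has finite average divergence, and $\bar\mu\ge\pi(B)\bar\mu_B$. So (a) is the almost-everywhere form of Kieffer's condition for weak universal coding [17]. In this sense, the margin may be ignored exactly when it could have been compressed.

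The theorem is proved in Appendices A.4–A.6. Its positive half rests on the following substitute for the Kullback–Leibler support assumption. Write

$$
L_n(\theta)=\prod_{i\le n}\frac{p(c_i\mid x_i,\theta)}{p(c_i\mid x_i,\tilde\theta)} .
$$

**Proposition 4.2 (The conditional evidence is not exponentially small).** *In every completion and for every $A>0$, almost surely on the event $\kappa(\tilde\alpha)<\infty$,*

$$
\liminf_n\frac1n\log\int L_n^A\,d\pi\ \ge\ 0 .
$$

## 5 Examples

### 5.1 An Unknown Gaussian Mean

Let $x\sim N(\alpha,1)$ and $\alpha\sim N(0,1)$. Then $m\equiv0$, while $\bar\mu=N(0,2)$ and $\kappa$ is finite. Hence $p_d^A$ is consistent in every completion for every $A<1$, but not for $A=1$. The guarantee is lost at exactly the exponent that the sixth axiom of [1] selects.

This margin also shows why Proposition 4.2 is needed. In the completion $c=\operatorname{sign}(x-\alpha)$, every false parameter has $K_{COND}=\infty$. Theorems that assume Kullback–Leibler support therefore apply at no parameter.

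### 5.2 A Dirichlet Process Margin

Let the margin $\mu$ be a Dirichlet process on the positive integers with mean $G$. Its stick-breaking weights $w_i$ satisfy $E\sum_i\sqrt{w_i}<\infty$, so $\mu$ almost surely has finite entropy. Thus $\kappa<\infty$ exactly when $\int\log(1/G)\,d\mu<\infty$.

By a theorem of Feigin and Tweedie [18], $\int|g|\,d\mu$ is almost surely finite if and only if $\int\log(1+|g|)\,dG<\infty$. The discriminative posterior is therefore consistent in every completion if and only if

$$
\sum_xG(x)\,\log\Big(1+\log\frac1{G(x)}\Big)<\infty .
$$

### 5.3 Permanent Failure with Two Classes

Put $r(x,\alpha)=p(x\mid\alpha)/p(x)$, so that $\kappa(\alpha)=\int\log r\,d\mu_\alpha$. No weaker moment of $\log r$ is sufficient, even with two classes.

**Proposition 5.1.** *Let $\psi\ge0$ be nondecreasing with $\psi(t)/t\to0$ as $t\to\infty$, and let $0<\varepsilon<\frac12$. There is a discrete family of strictly positive margins with*

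$$
\sup_\alpha\int\psi(\log^+r)\,d\mu_\alpha<\infty,
$$

*and a two-class completion in which the following holds with probability at least $1-\varepsilon$. If the most probable class is predicted, the misclassification rate of the standard posterior tends to zero. For every $A>0$, the misclassification rate of $p_d^A$ is at least $1-\varepsilon$ for all large $n$.*

The proof is in Appendix A.7.

## 6 Discussion

A correct family and a correct prior do not by themselves make the discriminative posterior consistent. When the observations take finitely many values, $\kappa$ is finite, and Theorem 4.1 confirms the consistency asserted in [1] for correct families. For countable and for continuous covariates the exact conditions are different, and the continuous one excludes nearly every generative model in use. Such models need either assumptions on the conditional model or an exponent below one.

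Lasserre, Bishop and Minka [19] regard the discriminative posterior as the standard posterior of a larger family, in which an independent copy of the parameter generates $x$. Doob's theorem then applies to almost every pair of parameters. A modeler who believes the original family, however, believes that the two margins coincide. Given $\alpha$, this event has probability $m(\alpha)$ in the larger family. Theorem 3.1 shows that for continuous covariates the guarantee transfers only when this probability is positive.

Our counterexamples are constructed, infinite-dimensional families. They do not indicate a failure in smooth parametric models, and we have not studied incorrect families. Two cases remain open. First, the necessity proof for Theorem 4.1 uses infinitely many classes, and for two classes we have shown only that the moment condition cannot be weakened. Second, we have not characterized posterior consistency at $A=1$ for margins that have both atoms and a continuous part.

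## References

1. J. Salojärvi, K. Puolamäki, E. Savia and S. Kaski. Inference with discriminative posterior. arXiv:0807.3470, 2008.
2. A. Gelman, J. Carlin, H. Stern and D. Rubin. *Bayesian Data Analysis*, 2nd ed. Chapman & Hall, 2003.
3. J. L. Doob. Application of the theory of martingales. In *Le Calcul des Probabilités et ses Applications*, CNRS, 1949.
4. A. Lijoi, I. Prünster and S. G. Walker. Extending Doob's consistency theorem to nonparametric densities. *Bernoulli* 10, 2004.
5. W. Sun and E. Fong. On the design distribution for predictive Bayesian regression. arXiv:2606.14544, 2026.
6. L. Schwartz. On Bayes procedures. *Z. Wahrsch. Verw. Gebiete* 4, 1965.
7. A. R. Barron. Information-theoretic characterization of Bayes performance and the choice of priors in parametric and nonparametric problems. In *Bayesian Statistics 6*, 1999.
8. S. G. Walker. New approaches to Bayesian consistency. *Ann. Statist.* 32, 2004.
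9. S. G. Walker and N. L. Hjort. On Bayesian consistency. *J. Roy. Statist. Soc. B* 63, 2001.
10. T. Zhang. From ε-entropy to KL-entropy: analysis of minimum information complexity density estimation. *Ann. Statist.* 34, 2006.
11. J. W. Miller. Asymptotic normality, concentration, and coverage of generalized posteriors. *J. Mach. Learn. Res.* 22, 2021.
12. D. Freedman. On the asymptotic behavior of Bayes' estimates in the discrete case. *Ann. Math. Statist.* 34, 1963.
13. P. Diaconis and D. Freedman. Nonparametric binary regression: a Bayesian approach. *Ann. Statist.* 21, 1993.
14. A. Barron, M. Schervish and L. Wasserman. The consistency of posterior distributions in nonparametric problems. *Ann. Statist.* 27, 1999.
15. P. Grünwald and J. Langford. Suboptimal behavior of Bayes and MDL in classification under misspecification. *Machine Learning* 66, 2007.
16. N. Bariletto and S. G. Walker. On a necessary condition for posterior inconsistency. arXiv:2510.18126, 2025.
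17. J. C. Kieffer. A unified approach to weak universal source coding. *IEEE Trans. Inform. Theory* 24, 1978.
18. P. Feigin and R. Tweedie. Linear functionals and Markov chains associated with Dirichlet processes. *Math. Proc. Cambridge Philos. Soc.* 105, 1989.
19. J. Lasserre, C. Bishop and T. Minka. Principled hybrids of generative and discriminative models. In *CVPR*, 2006.
20. A. D. Wyner. The common information of two dependent random variables. *IEEE Trans. Inform. Theory* 21, 1975.
21. T. S. Han and S. Verdú. Approximation theory of output statistics. *IEEE Trans. Inform. Theory* 39, 1993.
22. L. D. Davisson. Universal noiseless coding. *IEEE Trans. Inform. Theory* 19, 1973.
23. D. Blackwell and L. Dubins. Merging of opinions with increasing information. *Ann. Math. Statist.* 33, 1962.

## Appendix A: Proofs

We use Fejér's lemma: if $g$ is integrable on $[0,1)$ and $u$ is bounded and measurable with period one, then

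$$
\int_0^1 g(x)\,u(Nx)\,dx\ \longrightarrow\ \int_0^1 g\int_0^1u\qquad(N\to\infty). \tag{1}
$$

The *digit features with offset $s$* are the signs $v_j(x)$ given by the $(s+j)$th binary digit of $x$. Take $N=2^s$ in (1). As $s\to\infty$, under each $\mu_\alpha$, any fixed number of these features converge in law to independent fair signs, independent of any fixed finite partition of $[0,1)$.

### A.1 A Random Codebook Imitates Noise up to a Sharp Sample Size

The following is a form of the soft covering lemma and its converse [20, 21]. Let $\xi_{ij}$ be independent fair signs, and put

$$
\Lambda_j=\prod_{i\le t}\big(1+\tfrac12\xi_{ij}\big),\qquad Z(t,M)=\frac1M\sum_{j\le M}\Lambda_j,\qquad h=\tfrac34\log\tfrac32+\tfrac14\log\tfrac12>0 .
$$

**Lemma A.1.** *For each $\gamma>0$ there are $\eta_n\to0$ such that for all $0\le t\le n$:*

*(a) If $\log M\ge h(t+\gamma n)$, then $E|Z(t,M)-1|\le\eta_n$.*

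*(b) There is an event $G_t$ with $P(G_t^c)\le\eta_n$ such that $E[Z(t,M)1_{G_t}]\le\eta_n$ whenever $\log M\le h(t-\gamma n)$.*

**Proof.** We have $E\Lambda_1=1$. Under the law with density $\Lambda_1$, the variable $\log\Lambda_1$ has mean $ht$ and variance at most $t$. Chebyshev's inequality gives

$$
E\big[\Lambda_1;\ |\log\Lambda_1-ht|\ge h\gamma n/2\big]\le u_n:=\frac4{h^2\gamma^2n}.
$$

Set $\eta_n=2u_n+e^{-h\gamma n/4}$.

For (a), split each $\Lambda_j$ according to whether it exceeds $\tau=e^{h(t+\gamma n/2)}$. The average of the lower parts has variance at most $\tau/M\le e^{-h\gamma n/2}$. The average of the upper parts has mean at most $u_n$. Together these give (a).

For (b), let $G_t$ be the event that $\Lambda_j\le e^{h(t-\gamma n/2)}$ for all $j\le e^{h(t-\gamma n)}$. Markov's inequality and a union bound give $P(G_t^c)\le e^{-h\gamma n/2}$. For each such $j$ we have $E[\Lambda_j1_{G_t}]\le u_n$. □

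### A.2 A Level Loses to Coin Tossing

**Proof of Proposition 3.2.**

*The cells.* Draw $\tilde\alpha\sim\pi_0$ and $\alpha\sim\pi$ independently. Their margins differ almost surely. Both are probability measures, so every sufficiently fine dyadic partition contains an interval $J$ with $\mu_\alpha(J)<\mu_{\tilde\alpha}(J)$. Fix a dyadic partition $J_1,\dots,J_b$ for which this has probability greater than $1-\delta^2/4$.

Put $E_k=\{x\in J_k: Nx\bmod1<\rho\}$. By (1), $\mu_\alpha(E_k)\to\rho\,\mu_\alpha(J_k)$ for every $\alpha$ as $N\to\infty$. We can therefore fix $N$, and then $\gamma>0$, so that with probability greater than $1-\delta^2/4$,

$$
\mu_\alpha(E_k)\le\mu_{\tilde\alpha}(E_k)-5\gamma\quad\text{for some }k. \tag{2}
$$

*The codebook sizes.* Put

$$
M_k(\alpha)=\big\lceil\exp\{hn(\mu_\alpha(E_k)+2\gamma)\}\big\rceil .
$$

For large $n$ we have $\log M_k(\alpha)\le hn(\mu_\alpha(E_k)+3\gamma)$ for all $\alpha$ and $k$.

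Let $t_k$ be the number of sample points in $E_k$. Call the counts *typical* if $|t_k-n\mu_{\tilde\alpha}(E_k)|\le\gamma n$ for all $k$. By Chebyshev's inequality this fails with probability at most $1/(\gamma^2n)$. For typical counts,

- $\log M_k(\tilde\alpha)\ge h(t_k+\gamma n)$ for every $k$;
- if $\alpha$ satisfies (2), then $\log M_k(\alpha)\le h(t_k-\gamma n)$ for some $k$.

*Ideal features.* Suppose first that the values $v_j(x_i)$ are independent fair signs, independent of $\tilde\alpha$ and of the cell memberships. Condition on $\tilde\alpha$ and on memberships with typical counts.

For the points in the cells, the signs $\xi_{ij}=c_iv_j(x_i)$ have density $\prod_kZ_k(\tilde\alpha)$ with respect to the law $P_0$ of independent fair signs. Different cells are independent under both laws. By Lemma A.1(a), the two laws are within total variation distance $b\eta_n$.

Let $G$ be the intersection over the cells of the events in Lemma A.1(b), so that $P_0(G^c)\le b\eta_n$. By independence of the cells, $E_0[1_G\prod_kZ_k(\alpha)]$ is at most $\eta_n$ if $\alpha$ satisfies (2), and at most one otherwise. Apply Markov's inequality to $S1_G$ under $P_0$, and then remove the conditioning. This gives

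$$
P(S>\delta)\le\frac1{\gamma^2n}+2b\eta_n+\frac{\eta_n+\delta^2/4}{\delta}.
$$

The right side is below $\delta/2$ for all large $n$. Fix such an $n$.

*Actual features.* Only finitely many features are used. Take them to be digit features with offset $s$. For fixed $\tilde\alpha$, the probability of $S>\delta$ is a continuous function of the joint law of the cell membership and the feature values of one point. This is a law on a finite set, and it converges to the ideal law as $s\to\infty$. By dominated convergence, $P(S>\delta)\le\delta$ for large $s$. □

### A.3 Uncountably Many Margins Imply Inconsistency

**Proof of Theorem 3.1 (i) and (ii).** Let $0<\varepsilon<1$. We construct levels $\ell=1,2,\dots$ in turn. Level $\ell$ has sample size $n_\ell$ and statistic $S_\ell$, and $U_\ell$ is the union of its cells. Given $\alpha$, the indices of all levels are drawn independently.

Put $f_0=0$. Let $f_\ell$ be the label mean prescribed by level $\ell$ on $U_\ell$, and let $f_\ell=f_{\ell-1}$ elsewhere. Let $f_\infty=\lim f_\ell$ at points that lie in finitely many $U_\ell$, and $f_\infty=0$ at other points.

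The random function $f_{\ell-1}$ has finitely many realizations of positive prior probability. Let $\beta_\ell$ be the smallest of these probabilities; it depends only on earlier levels. Let $\nu=\int\mu_\alpha\,\pi_0(d\alpha)$ and $n_0=1$. Choose level $\ell$ by Proposition 3.2 with $\delta=4^{-\ell}\beta_\ell$, in such a way that

$$
n_\ell\ge n_{\ell-1}+\ell+1,\qquad \nu(U_\ell)\le\frac{\varepsilon2^{-\ell}}{n_{\ell-1}} .
$$

The second requirement holds for small $\rho$, since $\nu$ has a density.

Both completions contain a *type* $T$, independent of $\alpha$ and of the indices, with $P(T=0)=1-\varepsilon$ and $P(T=\ell)=\varepsilon2^{-\ell}$. From now on, condition on $m(\tilde\alpha)=0$ and on the true type being $0$. In both completions the data then contain signs $c_i$ with means given by the true $f_\infty$.

*A comparison of likelihoods.* The probability that one of the first $n_\ell$ points lies in some $U_{\ell'}$ with $\ell'>\ell$ is at most $2^{-\ell}$. If none does, then $f_\infty=f_\ell$ at these points, and the labels in $U_\ell$ are generated as in Proposition 3.2. By the Borel–Cantelli lemma, almost surely for all large $\ell$, no such point occurs and $S_\ell\le4^{-\ell}\beta_\ell$.

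Fix such an $\ell$ and hold the data fixed. Write $E_\pi$ for integration over the prior, and let products run over $i\le n_\ell$. Let $B$ be the largest value of $\prod_{x_i\notin U_\ell}(1+c_if_{\ell-1}(x_i))$ over the realizations of $f_{\ell-1}$ of positive prior probability. Then

$$
E_\pi\prod_i\big(1+c_if_\infty(x_i)\big)\ \le\ BS_\ell\ \le\ 4^{-\ell}\beta_\ell B\ \le\ 4^{-\ell}E_\pi\prod_{x_i\notin U_\ell}\big(1+c_if_{\ell-1}(x_i)\big). \tag{3}
$$

*(i) Two classes.* Under type $0$ the label has mean $f_\infty$. Under type $\ell$ it has mean $f_{\ell-1}$ on $(U_1\cup\dots\cup U_{\ell-1})\setminus U_\ell$. Elsewhere its mean is $\pm\frac12$, with an independent fair sign for each interval of a finite partition of $[0,1)$. Oscillating alternatives of this kind go back to [13, 14].

Choose the partition so fine that two of the first $n_\ell$ points share an interval with probability at most $2^{-\ell}$. Almost surely this happens for only finitely many $\ell$. When it does not happen, each point governed by a random sign contributes a factor one after averaging over the signs. The integrated likelihood of type $\ell$, multiplied by $2^{n_\ell}$, is then the last expectation in (3).

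The posterior odds of type $0$ against type $\ell$ at time $n_\ell$ are therefore at most $2^{-\ell}/\varepsilon$. Hence $p_d(T=0\mid D_{n_\ell})\to0$ almost surely.

Let $V=\bigcup_\ell U_\ell$. Since $\nu(V)\le\varepsilon$, we have $\mu_{\tilde\alpha}(V)\le\frac15$ with probability at least $1-5\varepsilon$. Outside $V$ the true label mean is $0$, while every parameter of nonzero type has mean $\pm\frac12$. Each such parameter then has error at least $\frac14\cdot\frac45=\frac15$. This proves (i) with $6\varepsilon$ in place of $\varepsilon$.

*(ii) Four classes.* The class is now a pair $(c,c')$ of conditionally independent signs. Under type $0$ their means are $f_\infty$ and $0$. Under type $\ell$, the mean of $c$ is $f_{\ell-1}$ outside $U_\ell$ and $0$ on $U_\ell$, while $c'=g(x)$. Here $g$ is chosen uniformly from a list of $2^{n_\ell}$ digit features, independently of $\alpha$ and the indices.

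Let $F_\ell$ be the event that exactly one $g$ in list $\ell$ fits $c'_1,\dots,c'_{n_\ell}$. As the offset of the list grows, the probability of $F_\ell$ given $\tilde\theta$ tends to

$$
(1-2^{-n_\ell})^{2^{n_\ell}-1}>1/e .
$$

Choose the offset so that this probability is at least $\frac13$, except for $\tilde\alpha$ in a set of $\pi_0$-measure at most $2^{-\ell}$. For almost every $\tilde\theta$, infinitely many $F_\ell$ then occur with probability at least $\frac13$. This event is invariant under finite permutations of the observations, so it has probability one by the Hewitt–Savage law.

The integrated likelihood of each type is the product of a factor from $c$ and a factor from $c'$. Normalize both by the likelihood of fair coins, and call the second factor $Y_{\ell,n}$. The sum $\sum_{\ell\ge0}P(T=\ell)\,Y_{\ell,n}$, with the prior type probabilities, is a nonnegative martingale in $n$. It is thus bounded by an almost surely finite $Y^*$. Consider time $n_\ell$, for large $\ell$.

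- The expected number of fitting features in the lists $1,\dots,\ell-1$ is at most $2^{n_{\ell-1}+1-n_\ell}\le2^{-\ell}$. By Borel–Cantelli, these types have likelihood zero.
- Type $0$ and all types $\ell'>\ell$ have the left side of (3) as their first factor.
- Type $\ell$ has the last expectation in (3) as its first factor, and on $F_\ell$ its second factor equals one.

On $F_\ell$, the posterior odds against type $\ell$ are therefore at most $Y^*2^{-\ell}/\varepsilon$, and within type $\ell$ a single $g$ remains. Along these times the prediction of $c'$ approaches a point mass, uniformly in $x$. Since $c'$ is in fact a fair coin, $\limsup_n\operatorname{err}(\hat p_n)\ge\frac12$. □

### A.4 Finite Divergence Bounds the Conditional Evidence

**Proof of Proposition 4.2.**

*Reduction to finite information.* Let $P_\theta$ be the law of $z=(c,x)$, and let $\bar P$ be its prior mean. By the chain rule, $\mathrm{KL}(P_\theta\|\bar P)$ equals $\kappa(\alpha)$ plus a nonnegative term whose prior mean is $I(\theta;c\mid x)\le H(c)<\infty$. Up to a null set, $\{\kappa<\infty\}$ is therefore the union of the sets $B_N=\{\mathrm{KL}(P_\theta\|\bar P)\le N\}$.

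Since $\pi\ge\pi(B_N)\,\pi(\cdot\mid B_N)$, it suffices to prove the proposition for each conditioned prior $\pi(\cdot\mid B_N)$. Under that prior $I(\theta;z)\le N$, because the mean law minimizes the average divergence. So we may assume that $I(\theta;z)<\infty$.

*The joint and marginal evidence.* Put

$$
R_n(\theta)=\frac{p(z_1,\dots,z_n\mid\theta)}{p(z_1,\dots,z_n)},\qquad
R'_n(\theta)=\frac{p(x_1,\dots,x_n\mid\alpha)}{p(x_1,\dots,x_n)},
$$

where the denominators are mixtures over the prior. We claim that almost surely

$$
n^{-1}\log R_n(\tilde\theta)\to0,\qquad n^{-1}\log R'_n(\tilde\theta)\to0. \tag{4}
$$

This is an almost sure version of a familiar fact about universal codes [22].

Given $\tilde\theta$, the sequence $1/R_n(\tilde\theta)$ is a nonnegative supermartingale, hence almost surely bounded. So $n^{-1}\log R_n(\tilde\theta)$ has nonnegative lower limit.

For the upper limit, take a finite partition $\mathcal B$ of the parameter space. For a cell $B$ of positive mass, let $\bar P_B$ be the mean of $P_\theta$ over $B$, with density $\bar p_B$. Given $\tilde\theta\in B$, the ratio $\prod_i\bar p_B(z_i)/p(z_1,\dots,z_n\mid B)$ is a nonnegative supermartingale, hence bounded. Moreover,

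$$
p(z_1,\dots,z_n)\ge\pi(B)\,p(z_1,\dots,z_n\mid B).
$$

The strong law of large numbers now gives

$$
\limsup_n n^{-1}\log R_n(\tilde\theta)\le\mathrm{KL}(P_{\tilde\theta}\|\bar P_B)\quad\text{on }\{\tilde\theta\in B\}.
$$

The mean of the right side is $I(\theta;z)-I(\mathcal B;z)$. It can be made arbitrarily small, because mutual information is the supremum of its values over finite partitions. This proves the first limit in (4). The same argument with $x$ in place of $z$ proves the second.

*The conditional evidence.* Fix $\eta>0$ and define the data-dependent set

$$
C_n=\{\theta:\ |\log R_n(\theta)|\le\eta n,\ \ |\log R'_n(\theta)|\le\eta n\}.
$$

By (4), $1\{\tilde\theta\in C_n\}\to1$ almost surely. If uniformly bounded variables tend to a constant almost surely, so do their conditional expectations along a filtration [23]. Therefore

$$
\int_{C_n}R_n\,d\pi=P(\tilde\theta\in C_n\mid D_n)\to1\quad\text{almost surely}.
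$$

It follows that $\pi(C_n)\ge\frac12e^{-\eta n}$ for large $n$. When $\theta$ and $\tilde\theta$ both lie in $C_n$,

$$
L_n(\theta)=\frac{R_n(\theta)\,R'_n(\tilde\theta)}{R'_n(\theta)\,R_n(\tilde\theta)}\ge e^{-4\eta n}.
$$

Thus $\int L_n^A\,d\pi\ge\frac12e^{-(1+4A)\eta n}$ eventually. Let $\eta\to0$ along a sequence. □

### A.5 The Evidence Bound Implies Consistency

**Proof of the positive half of Theorem 4.1.** The three arguments below are those of [9], [6] and [8], with Proposition 4.2 in place of their support assumption.

Fix $\tilde\theta$ for which the conclusion of that proposition holds almost surely, and take expectations given $\tilde\theta$. For a conditional distribution $q$, put $\lambda_q=q(c\mid x)/p(c\mid x,\tilde\theta)$. Then $E\lambda_q\le1$, and Le Cam's inequality gives

$$
E\sqrt{\lambda_q}\le\sqrt{1-\operatorname{err}(q)^2}. \tag{5}
$$

*Exponents below one.* By (5) and Hölder's inequality,

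$$
E\lambda_q^A\le\big(1-\operatorname{err}(q)^2\big)^{\min(A,1-A)}.
$$

So $\int_{\{\operatorname{err}>\delta\}}L_n^A\,d\pi$ has exponentially small mean. By Markov's inequality and Borel–Cantelli, it is almost surely exponentially small. Dividing by $\int L_n^A\,d\pi$ and applying Proposition 4.2 proves consistency of $p_d^A$.

*Discrete covariates.* Let $Q_\theta(c,x)=\mu_{\tilde\alpha}(x)\,p(c\mid x,\theta)$. Choose a finite set $F$ of observations with $P_{\tilde\theta}(F^c)<\delta/2$, and put $\eta=\delta/(4|F|)$. If $\operatorname{err}(\theta)>\delta$, then $Q_\theta(z)<P_{\tilde\theta}(z)-2\eta$ for some $z\in F$.

Let $H_n$ be the event that each $z\in F$ has empirical frequency at least $P_{\tilde\theta}(z)-\eta$. Almost surely $H_n$ holds for all large $n$. When $\operatorname{err}(\theta)>\delta$, Hoeffding's inequality gives

$$
E[1_{H_n}L_n(\theta)]\le Q_\theta^n(H_n)\le e^{-2n\eta^2}.
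$$

Hence $\int_{\{\operatorname{err}>\delta\}}L_n\,d\pi$ is almost surely exponentially small, and consistency of $p_d$ follows as before.

*Consistency on average.* Let $W_n=\int L_n\,d\pi$. The ratio $W_{n+1}/W_n$ is $\lambda_{\hat p_n}$ evaluated at observation $n+1$. By (5),

$$
\sqrt{W_n}\,\exp\Big\{\tfrac12\sum_{i<n}\operatorname{err}(\hat p_i)^2\Big\}
$$

is a nonnegative supermartingale, hence bounded. Proposition 4.2 then gives $\sum_{i<n}\operatorname{err}(\hat p_i)^2=o(n)$, and the Cauchy–Schwarz inequality finishes the proof. □

### A.6 Infinite Divergence Implies Inconsistency

**Proof of the negative half of Theorem 4.1.** Let $0<\varepsilon<1$. Put $r(x,\alpha)=p(x\mid\alpha)/p(x)$ where $0<p(x)<\infty$, and $r=0$ on the remaining $\bar\mu$-null set. For $j\ge1$ put

$$
X_j(\alpha)=\{x:\ 2^j\le\log r(x,\alpha)<2^{j+1}\},\qquad a_j(\alpha)=\mu_\alpha(X_j(\alpha)).
$$

For almost every $\alpha$, we have $\kappa(\alpha)=\infty$ exactly when $\sum_j2^ja_j(\alpha)=\infty$.

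The classes are $-1,0,1,2,\dots$, and there are two types, independent of $\alpha$.

- Type $0$ has prior probability $1-\varepsilon$. A point of $X_j(\alpha)$ gets class $j$ with probability $\min\{1,2^{-j}/a_j(\alpha)\}$. In all other cases the class is $0$.
- Type $1$ has prior probability $\varepsilon$. It ignores $x$ and uses $q(-1)=1-\varepsilon$ and $q(j)=\varepsilon2^{-j-1}$ for $j\ge0$.

Class $j\ge1$ has probability at most $2^{-j}$ under every parameter, so $H(c)<\infty$.

Suppose the true type is $0$ and $\kappa(\tilde\alpha)=\infty$. Given $\tilde\theta$, the class has finite mean, whereas

$$
E\,2^c\ge\sum_{j\ge1}\min\{2^ja_j(\tilde\alpha),1\}=\infty .
$$

By the second Borel–Cantelli lemma, $\limsup_i2^{c_i}/i=\infty$ almost surely.

Fix an exponent $A>0$. By the strong law there is a constant $C>0$ such that the unnormalized posterior weight of type $1$, namely $\varepsilon\prod_{i\le n}q(c_i)^A$, is at least $e^{-Cn}$ for large $n$.

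Suppose that $c_i\ge1$ for some $i\le n$. A parameter of type $0$ then has zero likelihood unless $\log r(x_i,\alpha)\ge2^{c_i}$. Likelihoods are at most one, and $\int r(x_i,\alpha)\,\pi(d\alpha)=1$. By Markov's inequality the weight of type $0$ is at most $\exp(-2^{c_i})$.

For large $i$ and all $n$ with $i\le n\le2^{c_i}/(C+1)$, type $0$ thus has posterior probability at most $e^{-n}$. The prediction then gives probability at least $(1-\varepsilon)(1-e^{-n})$ to the class $-1$, which never occurs. The ratios of the endpoints of these time intervals are unbounded. Hence the average error has upper limit at least $1-\varepsilon$, and (b), (c) and (d) all fail when (a) does. □

### A.7 No Weaker Moment Suffices for Two Classes

**Proof of Proposition 5.1.** Choose integers $K_j$ such that $t_j=\log K_j$ satisfies

$$
t_j\ge j2^{j+1},\qquad \psi(t_j)\le \frac{t_j}{j2^j},
$$

and put $q_j=j/t_j$. For each $j\ge1$, the covariate space contains a *group* of $N_j$ blocks, where $N_j$ is chosen below. Each of these blocks has $K_j$ points and mass $q_j/N_j$. One further point carries the remaining mass, which is at least $\frac12$.

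The parameter $\alpha$ marks one point in each block, uniformly and independently. The further point is always marked. Within a block, $\mu_\alpha$ picks the marked point with probability $1-\varepsilon$, and a uniform point otherwise. Then $\bar\mu$ is uniform within blocks, so $r\le K_j$ on group $j$, and

$$
\int\psi(\log^+r)\,d\mu_\alpha\le\psi(0)+\sum_jq_j\psi(t_j)\le\psi(0)+1 .
$$

Type $0$ has prior probability $1-\varepsilon$ and gives class $1$ to the marked points and class $0$ to the others. Type $1$ gives class $1$ probability $\varepsilon$ everywhere. The type is independent of $\alpha$. Suppose the true type is $0$.

An observation is a marked point of group $j$ with a probability that exceeds $q_j/2$ and does not depend on $N_j$. By the strong law we can choose increasing $n_j$ so that, with probability at least $1-2^{-j}$, at least $nq_j/2$ of the first $n$ observations are of this kind for every $n\ge n_j$. Take $N_j=2^jn_{j+1}^2$. With probability at least $1-2^{-j}$, no block of group $j$ is visited twice by time $n_{j+1}$.

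Almost surely both events hold for all large $j$. For $n_j\le n\le n_{j+1}$, the labels then determine the marks of at least $nq_j/2$ blocks of group $j$. The unnormalized weight of type $0$ is therefore at most

$$
K_j^{-nq_j/2}=e^{-jn/2},
$$

while that of type $1$ is at least $\varepsilon^{An+1}$. The posterior probability of type $1$ tends to one, so eventually class $0$ is predicted everywhere. The true class is $1$ with probability at least $1-\varepsilon$.

Under type $0$ the true labels are a function of $x$, and the standard posterior is consistent by Section 2.3. Its misclassification rate therefore tends to zero. □
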